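# On the generic openness of algebraic differences and linear images of closed convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set and $N$ a closed subspace of a Banach space, with $C-N$ not dense. We prove that, unless a transversality condition of Fredholm type holds, $C'-N$ is *open* for a generic uniform perturbation $C'$ of $C$. For a class of sets including all symmetric, well-positioned and finite dimensional ones, the condition is exact: when it holds, a generic $C'-N$ contains boundary points, and a dense set of them if the space is separable. We also obtain generic openness when two sets are perturbed separately, provided that they stay close at infinity in a suitable sense and that one of them is normal or is the preimage of a superreflexive ball. The proofs use both Brouwer's theorem and its failure in infinite dimensions.

## 1. Introduction and notations

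The classical closedness criteria of Dieudonné [8] and Rockafellar [15, Theorem 9.1] restrict the way in which two convex sets meet at infinity. Adly, Ernst and Théra [2] found the restriction needed for closedness to survive uniform perturbations. In a reflexive space, let $C_1,C_2$ be closed convex sets without lines whose difference is closed and proper. Then all small uniform perturbations have a closed difference if and only if

$$\lim_{r\to\infty} d(C_1\setminus r\mathbb B,\;C_2\setminus r\mathbb B)=\infty. \tag{1.1}$$

When (1.1) fails, their proof builds a particular perturbation whose difference misses a particular boundary point.

We ask how much of the boundary a *typical* perturbation loses. In many cases it loses all of it, but the dividing line is not (1.1).

Our first aim is to find this line when the second set is a fixed closed subspace $N$. This is the problem of linear images, since $C-N=L^{-1}(L(C))$ when $N=\ker L$. Translate and enlarge $C$ so that it contains the unit ball. We call $C$ *essentially transversal* to $N$ if, for some $R\ge1$,

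a) $-(C\cap N)\subseteq RC$, and

b) for every $\delta>0$ there is a subspace $M$ of finite codimension in $N$ such that $C\cap M\subseteq\delta C+R\mathbb B$.

For comparison, (1.1) says that $C\cap N$ is bounded. In finite dimensions b) is automatic, and a) is Rockafellar's condition that the recession directions of $C$ in $N$ form a subspace.

Theorem 2.1 is a zero–one law: *in any Banach space, if $C$ is regular and $C-N$ is not dense, then a generic $C'-N$ is open when essential transversality fails, and is not open when it holds.* Regularity is defined below and is needed only for the second assertion. The criterion cannot be read from angles and lengths. Section 5 gives two configurations of an ellipsoid and a subspace that differ only in the multiplicities of the axes and fall on opposite sides.

In Section 3 both sets are perturbed. We show in particular that, in a reflexive space and for a well-positioned $C_1$, the difference is either closed for all perturbations or open for generic ones. Section 4 contains the two main constructions, and Section 5 applies the results to best approximation.

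The closest earlier results are [1] and the theorem of Borwein and Kortezov [4] that a generic bounded perturbation of a non-semicoercive convex function has no minimum. They concern one minimization problem. Openness requires non-attainment for all translates of $N$ at once, and a perturbation that removes the solution of one such problem may create a solution of another. We overcome this with the Lipschitz maps without approximate fixed points of Lin and Sternfeld [14].

Open sums of bounded closed convex sets occur in certain nonreflexive spaces [10, 3, 6], whereas our phenomenon is already present in Hilbert space. Under perturbations of the linear map, in finite dimensions, it is closedness that is generic [5, 9]. The use of Baire category in spaces of convex sets to obtain attainment is standard; see for example [7].

We do not obtain an exact criterion for non-regular sets, or for arbitrary pairs of sets perturbed separately.

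Throughout, $X$ is a real Banach space with closed unit ball $\mathbb B$, and convex sets are nonempty. We use the following notations.

i) $|\cdot|$ is the norm of $X$ or $X^*$, $\sigma_A(f)=\sup_A f$, and $A_R=A\cap R\mathbb B$ (possibly empty).

ii) $\mathcal H(C)$ is the complete metric space of closed convex sets at finite Hausdorff distance $d_H$ from $C$. Its elements are the *uniform perturbations* of $C$. A property is *generic* if it holds on a residual subset.

iii) $\widehat C$ is any member of $\mathcal H(C)$ containing $\mathbb B$, and $S=\widehat C\cap(-\widehat C)$.

iv) $C$ is *normal* if $S$ is bounded. It is *regular* if there is $L$ such that
$$(\widehat C+t\mathbb B)\cap(-\widehat C+t\mathbb B)\subseteq L(S+t\mathbb B)\qquad\text{for all }t>0.$$

If two members of $\mathcal H(C)$ contain $0$ in their interiors, each lies in a multiple of the other. Hence a), b), normality and regularity can be tested on any such member.

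Positive cones of Banach lattices are normal. So are the well-positioned sets of [2], those on which $f(x-x_0)\ge|x-x_0|$ for some fixed $f$ and $x_0$.

Centrally symmetric sets are clearly regular. Since $\widehat C+t\mathbb B\subseteq(1+t)\widehat C$, normal sets are regular too. The same inclusion covers all sets in finite dimensions, where $S$ is a subspace plus a bounded set. Finite products of regular sets are regular.

## 2. Essential transversality and openness of linear images

**Theorem 2.1.** *Let $C$ be a closed convex set and $N$ a closed subspace of $X$.*

i) *If $C$ is not essentially transversal to $N$, then $C'-N$ is open for generic $C'\in\mathcal H(C)$.*

ii) *Suppose that $C$ is regular and essentially transversal to $N$, and that $C-N$ is not dense. Then, for generic $C'\in\mathcal H(C)$, the set $C'-N$ contains one of its boundary points. If $X/N$ is separable, it generically contains a dense subset of its boundary.*

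The exceptional set in i) is dense unless $C-N$ is dense. Indeed, for any $A\in\mathcal H(C)$, the set $A'=\overline{A+\varepsilon\mathbb B}\cap\overline{A-N}$ satisfies $A'-N=\overline{A-N}$.

We work with sums. A pair $(A,B)$ of convex sets is called *$R$-open* if
$$A_R+B_R+\eta\mathbb B\subseteq\overline{A+B}\quad\text{for some }\eta>0.$$

**Lemma 2.1.** *Let $\mathcal P$ be $\mathcal H(C)\times\{N\}$ or $\mathcal H(C_1)\times\mathcal H(-C_2)$. Consider the pairs $(A,B)\in\mathcal P$ with $0\in\operatorname{int}A$, and also $0\in\operatorname{int}B$ in the second case. Suppose that, for every $R\ge1$, each such pair is a limit of $R$-open pairs of $\mathcal P$. Then $A+B$ is open for generic $(A,B)\in\mathcal P$.*

*Proof of Lemma 2.1:* The sets with nonempty interior form an open dense subset of any $\mathcal H(C)$. By translation, the hypothesis therefore makes the $R$-open pairs dense for every $R$.

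Being $R$-open means that $\sigma_{A_R}+\sigma_{B_R}+\eta|\cdot|\le\sigma_A+\sigma_B$. Suppose $(A,B)$ is $(R+1)$-open with constant $\eta$, and $A',B'$ are at distance less than $\delta<\min(1,\eta/4)$ from $A,B$. Then $(A',B')$ is $R$-open with constant $\eta-4\delta$.

So a generic pair is $R$-open for all integers $R$ and has $\operatorname{int}A\ne\emptyset$. For such a pair, $A+B\subseteq\operatorname{int}\overline{A+B}=\operatorname{int}(A+B)$. □

When a) fails, one linear functional provides the perturbation.

**Lemma 2.2.** *Let $A,B$ be closed and convex, with $0\in\operatorname{int}A$ and $0\in B$. Suppose that $-(A\cap(-B))$ lies in no positive multiple of $A$. For all $R\ge1$ and $\varepsilon\in(0,1)$, there is a closed convex set $A'$ with $d_H(A,A')\le5\varepsilon$ such that $(A',B)$ is $R$-open.*

*Proof of Lemma 2.2:* Let $r\mathbb B\subseteq A$ with $r\le1$. For any $L>0$, separation gives $w\in A\cap(-B)$ and $f\neq0$ with $f(w)\le-L\sigma_A(f)$. Normalize so that $\sigma_A(f)=r\varepsilon/R$, whence $|f|\le\varepsilon/R$. Choose $L$ so large that $f(w)\le-8R$. Put
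$$\varphi=d(\cdot,A)+f,\qquad A'=\{x:\varphi(x)\le2\varepsilon,\ d(x,A)\le5\varepsilon\}\supseteq A.$$

Let $a\in A'_R$ and $b\in B_R$, so that $d(a,A)\le3\varepsilon$. With $t=\varepsilon/(2R)$, set $a'=(1-t)a+tw$ and $b'=(1-t)b-tw\in B$. Then $\varphi(a')\le-2\varepsilon$ and $d(a',A)\le3\varepsilon$. As $\varphi$ is $2$-Lipschitz, $a'+2\varepsilon\mathbb B\subseteq A'$. Since $|a+b-a'-b'|\le\varepsilon$, we get $a+b+\varepsilon\mathbb B\subseteq A'+B$. □

When b) fails, the functional must vary from point to point. We use the following result.

**Theorem 2.2 (Lin–Sternfeld [14]).** *Every noncompact closed convex subset $P$ of a Banach space admits a Lipschitz map $G:P\to P$ with $\inf_{p\in P}|G(p)-p|>0$.*

Fix such a map on $P=\{p\in\ell_2:p_n\ge0,\ \sum p_n\le1\}$. Since $\|u\|_2^2\le2\|u\|_\infty$ on $P-P$, we can fix $\gamma\in(0,1/10)$ such that

$$\|G(p)-p\|_\infty\ge10\gamma\qquad\text{for all }p\in P. \tag{2.1}$$

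The next two propositions are proved in Section 4.

**Proposition 2.1.** *Given $R\ge1$ and $\varepsilon,\kappa\in(0,1)$, there is $\rho>0$ with the following property. Let $A,B$ be convex sets containing $0$, with $A$ closed, and let $c\in(0,1]$. Suppose that sequences $(h_n)\subset X^*$ and $(w_n)\subset X$ satisfy*

$$\pm w_n\in A,\quad\sigma_A(h_n)\le\varepsilon,\quad|h_n|\le\rho c,\quad|h_n(w_k)-c\delta_{nk}|\le\gamma c. \tag{2.2}$$

*Suppose also that, for all $b\in B_R$ and $\mu,\mu'\in X^*$ with $|\mu'|\le2$,*

$$\max\{\sigma_B(\mu)-\mu(b),\ \sigma_B(\mu')-\mu'(b),\ |\mu-\mu'|\}\le\kappa c\ \Longrightarrow\ \sup_k|(\mu-\mu')(w_k)|\le\gamma c. \tag{2.3}$$

*Then $(A',B)$ is $R$-open for some closed convex set $A'$ with $d_H(A,A')\le5\varepsilon$.*

It is essential that $\rho$ does not depend on $c$.

**Proposition 2.2.** *Let $C$ be regular and essentially transversal to $N$. Let $A=\overline{\operatorname{co}}(A_0\cup\{v\})$, where $A_0\in\mathcal H(C)$ and $f(v)>\sigma_{A_0}(f)$ for some $f\in N^\perp$. Then there is a constant $K$ with the following property. Whenever $A'\in\mathcal H(C)$, $d_H(A',A)<\eta\le1$ and $\xi>0$, there are $a\in A'$ and $\nu\in N^\perp$ with*
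$$|a-v|\le K\eta,\qquad|\nu|=1,\qquad\sigma_{A'}(\nu)-\nu(a)<\xi.$$

*Proof of Theorem 2.1, i):* We verify the hypothesis of Lemma 2.1. Let $A\in\mathcal H(C)$ with $0\in\operatorname{int}A$, and fix $R\ge1$ and $\varepsilon\in(0,1)$. If a) fails, Lemma 2.2 applies with $B=N$.

Otherwise b) fails for every constant, and $A\cap N$ lies in a multiple of $A\cap(-A)$. Take $\rho$ from Proposition 2.1 with $\kappa=1/2$. There is then $\delta\in(0,1)$ such that every subspace of finite codimension in $N$ contains a vector $x$ with
$$\pm x\in A,\qquad x\notin\delta A+(2/\rho)\mathbb B.$$
Put $c=\delta\varepsilon/2$. Separation gives $f\in X^*$ with
$$f(x)=2c\ge\delta\sigma_A(f)+2|f|/\rho.$$
By induction we obtain $x_k\in N\cap A\cap(-A)$ and $f_k\in X^*$ such that
$$f_k(x_k)=2c,\quad\sigma_A(f_k)\le\varepsilon,\quad|f_k|\le\rho c,\quad f_j(x_k)=0\ \ (j<k).$$

All the numbers $f_j(x_k)$ lie in $[-\varepsilon,\varepsilon]$. By Ramsey's theorem, after passing to a subsequence, those with $j>k$ lie in one interval of length $2\gamma c$. Then $h_k=f_{2k}$ and $w_k=(x_{2k}-x_{2k+1})/2$ satisfy (2.2).

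Condition (2.3) holds for $B=N$, because a functional bounded above on $N$ vanishes at every $w_k$. Proposition 2.1 now applies. □

*Proof of Theorem 2.1, ii):* Let $O\subseteq X$ be open and convex, with $O+N=O$. Let $\mathcal O$ consist of the sets $A\in\mathcal H(C)$ with nonempty interior for which $O$ meets the boundary of $A+N$. The last condition means that $O$ contains both an interior and an exterior point of $A+N$, so $\mathcal O$ is open.

We claim that, for generic $A\in\mathcal O$, some point of $A\cap O$ is a boundary point of $A+N$. Taking $O=X$ then gives the first assertion. Taking the preimages of a countable base of balls of $X/N$ gives the second.

By the Banach–Mazur theorem [13, Theorem 8.33], it suffices to give the second player a winning strategy in the game where two players alternately choose nested nonempty open subsets of $\mathcal O$. Let $\mathcal V_k$ be the $k$-th move of the first player, and pick $A'_k\in\mathcal V_k$.

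At the first move, choose a boundary point $z$ of $A'_1+N$ and $r\in(0,1)$ with $z+3r\mathbb B\subseteq O$. At each move, choose $0<\xi_k\le r2^{-k}/3$ such that the closed ball of radius $2\xi_k$ about $A'_k$ lies in $\mathcal V_k$. We then select $a_k\in A'_k$ and a unit functional $\nu_k\in N^\perp$ with
$$\sigma_{A'_k}(\nu_k)-\nu_k(a_k)<\xi_k.$$
For $k=1$, let $\nu_1$ support $A'_1+N$ at $z$, and take $a_1$ with $d(z,a_1+N)<\xi_1$.

Given $a_k$ and $\nu_k$, choose $v_k$ with $|v_k-a_k|\le2\xi_k$ and $\nu_k(v_k)>\sigma_{A'_k}(\nu_k)$. Put $A_k=\overline{\operatorname{co}}(A'_k\cup\{v_k\})\in\mathcal V_k$, and let $K_k\ge1$ be its constant in Proposition 2.2. The second player answers with an open ball about $A_k$, contained in $\mathcal V_k$, of radius $\eta_k\le r2^{-k}/K_k$. At the next move, Proposition 2.2 provides $a_{k+1}$ and $\nu_{k+1}$ with $|a_{k+1}-v_k|\le r2^{-k}$.

The sequence $(v_k)$ converges to a point $v$ with $d(z,v+N)\le2r$, so $v\in O$. If $A$ lies in all the chosen balls, then $v\in A$ and
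$$\sigma_A(\nu_k)-\nu_k(v)\le\eta_k+|v-v_k|\longrightarrow0.$$
Thus $v$ is a boundary point of $A+N$. □

## 3. Analysis of the difference when both sets are perturbed

The difference $C_1-C_2$ is a linear image of $C_1\times C_2$, so Theorem 2.1 covers perturbations of the product. In [2] the two sets are perturbed separately, which is more restrictive.

**Theorem 3.1.** *Let $C_1,C_2$ be closed convex subsets of $X$. The set $C'_1-C'_2$ is open for generic $(C'_1,C'_2)\in\mathcal H(C_1)\times\mathcal H(C_2)$ in each of the following cases:*

i) *$C_1$ is normal and (1.1) fails;*

ii) *$C_2=\{x:\|Tx\|\le1\}$ for a bounded operator $T$ into a superreflexive space, and there are a sequence $(x_n)$ and $\lambda\in\mathbb R$ such that*

$$\sup_n\big(d(x_n,C_1)+d(x_n,C_2)\big)<\infty,\qquad\sup_n d(\lambda x_n,C_1)=\infty. \tag{3.1}$$

*Proof of Theorem 3.1:* We use Lemma 2.1. Let $A\in\mathcal H(C_1)$ and $B\in\mathcal H(-C_2)$ contain $r\mathbb B$, and put $D=A\cap(-B)$. Every sequence at bounded distance from both $C_1$ and $C_2$ lies in a multiple of $D$.

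### 3.1. Case i)

Here $D$ is unbounded and $A\cap(-A)$ is bounded. So $-D$ lies in no positive multiple of $A$, and Lemma 2.2 applies.

### 3.2. Case ii)

Fix $R\ge2$ and $\varepsilon\in(0,1)$. By Lemma 2.2, we may assume that $D$ lies in a multiple of $A\cap(-A)$.

• *Construction of the sequences.* Multiplying $(x_n)$ by a scalar and taking a subsequence, we may assume that $\pm x_n\in A$, that $(Tx_n)$ converges weakly, and that $d(x_n,\delta A)\to\infty$ for some $\delta\in(0,1)$. Separation gives $f_n$ with
$$f_n(x_n)=\delta\varepsilon,\qquad\sigma_A(f_n)\le\varepsilon,\qquad|f_n|\to0.$$
Pass to a subsequence with $|f_j(x_k)|\le\gamma\delta\varepsilon/2$ for $j>k$. By Ramsey's theorem, we may also assume that the numbers $f_j(x_k)$ with $j<k$ lie in an interval of length $\gamma\delta\varepsilon$. For a constant $L\ge1$, put
$$h_k=f_{2k},\qquad w_k=\frac{x_{2k}-x_{2k-1}}{2L},\qquad c=\frac{\delta\varepsilon}{2L}.$$
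These satisfy (2.2), except possibly for the bound on $|h_k|$.

In a superreflexive space, every weakly null sequence has a subsequence with an upper $\ell_p$-estimate for some $1<p<\infty$. This follows from [12] and the selection principle for basic sequences. Apply it to $(Tw_k)$. After passing to a subsequence of the pairs $(h_k,w_k)$ and taking $L$ large, $B$ contains all finite sums $\sum\alpha_kw_k$ with $\sum|\alpha_k|^p\le1$.

• *Smoothing of $B$.* Set $t=\varepsilon/(2R)$ and
$$W=\Big\{rx+\sum\alpha_kw_k:\ |x|^p+\sum|\alpha_k|^p\le1\Big\}\subseteq2B,\qquad\widetilde B=B+tW,$$
where the sums are finite. Then $\sigma_W(\mu)=\|U\mu\|$, where $U\mu=(r|\mu|,\mu(w_1),\mu(w_2),\dots)$ and the norm is that of $\ell_{p/(p-1)}$.

We claim that $\widetilde B$ satisfies (2.3) for some $\kappa\in(0,1)$. It suffices to consider $b_m\in\widetilde B_R$ and $\mu_m,\mu'_m$, with $|\mu'_m|\le2$, for which the maximum in (2.3) tends to $0$, and to show that $U\mu_m-U\mu'_m\to0$ along a subsequence. We have
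$$\sigma_{\widetilde B}(\mu_m)+\sigma_{\widetilde B}(\mu'_m)-\sigma_{\widetilde B}(\mu_m+\mu'_m)\to0.$$
Since $\sigma_{\widetilde B}=\sigma_B+t\sigma_W$, it follows that
$$\|U\mu_m\|+\|U\mu'_m\|-\|U\mu_m+U\mu'_m\|\to0.$$
Moreover $r|\mu_m|\le\|U\mu_m\|\le R|\mu_m|/t+o(1)$, and likewise for $\mu'_m$.

If $\mu_m\to0$ along a subsequence, both vectors tend to $0$ along it. Otherwise uniform convexity gives
$$\frac{U\mu_m}{\|U\mu_m\|}-\frac{U\mu'_m}{\|U\mu'_m\|}\to0.$$
Comparing first coordinates yields $\|U\mu_m\|-\|U\mu'_m\|\to0$, and the claim follows.

• *Conclusion.* Take $\rho$ from Proposition 2.1 for this $\kappa$. Keeping $\widetilde B$ fixed, discard finitely many pairs $(h_k,w_k)$ so that $|h_k|\le\rho c$. We obtain $A'$ with $d_H(A,A')\le5\varepsilon$ such that $(A',\widetilde B)$ is $R$-open, say with constant $\eta$.

Let $B'$ be the closure of $\widetilde B\cap(B+\varepsilon\mathbb B)$, so that $d_H(B,B')\le\varepsilon$. For $b\in\widetilde B_R$ and $y\in\widetilde B$, write $b=(1+2t)b_1$ and $y=(1+2t)y_1$ with $b_1,y_1\in B$. Then
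$$\frac{b+y}2=\Big(\frac12-t\Big)b_1+\Big(\frac12+t\Big)y_1+2tb_1\in B'.$$
Averaging with $a+b$ therefore gives $a+b+\frac\eta2\mathbb B\subseteq\overline{A'+B'}$ for all $a\in A'_R$ and $b\in\widetilde B_R$. Hence $(A',B')$ is $(R-1)$-open. □

In a reflexive space, (1.1) makes all perturbed differences closed, by weak compactness. So, **if $X$ is reflexive and $C_1$ is normal, the difference is either closed for every uniform perturbation or open for a generic one.**

Case ii) applies to $C_1=C_2=\{x:\|Tx\|\le1\}$ whenever the range of $T$ is not closed. Indeed, an inclusion $2C_1\subseteq C_1+K\mathbb B$ would give $T(C_1)\subseteq KT(\mathbb B)$ by iteration, and the range would be closed.

## 4. Proof of the technical results

*Proof of Proposition 2.1:* We tilt the affine minorants of the distance to $A$. A strongly convex penalty makes the tilt $p$ that would align a normal of $A$ with a normal of $B$ almost unique at each point. We then apply the tilt $G(p)$ instead.

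Let $\ell$ be a Lipschitz constant of $G$. Choose $\beta>0$ such that
$$9R\beta\le\gamma\kappa,\qquad2\ell\sqrt{\beta/(\kappa\gamma)}\le\gamma,$$
and put
$$\theta=\frac{\varepsilon}{3R},\qquad\rho=\frac{\theta\beta}{8R},\qquad s=\theta\beta c.$$
For $f\in X^*$ and $p\in P$, write $\tau f=(f(w_k)/c)_k$ and $h_p=\sum p_nh_n$. By (2.2),
$$\sigma_A(h_p)\le\varepsilon,\qquad|h_p|\le\rho c=\frac{s}{8R},\qquad\|\tau h_p-p\|_\infty\le\gamma.$$

• *Construction of $A'$.* Let $\Gamma=\{\nu:|\nu|\le1,\ \sigma_A(\nu)\le R\}$. On $\Gamma\times X^*\times P$ define
$$J(\nu,\mu,p)=\sigma_B(\mu)+(R+1)|\mu-\nu|+\kappa c\big(\|\tau(\mu-\nu)-p\|_\infty+\gamma\|p\|_2^2\big)\in[0,\infty],$$
$$H_x(\nu,\mu,p)=\nu(x)-\sigma_A(\nu)-\theta J(\nu,\mu,p).$$
Put

$$\varphi(x)=\sup_{\nu,\mu,p}\big(H_x(\nu,\mu,p)+h_{G(p)}(x)\big),\qquad A'=\{x:\varphi(x)\le2\varepsilon,\ d(x,A)\le5\varepsilon\}. \tag{4.1}$$

The function $\varphi$ is convex and $2$-Lipschitz, and $\varphi\le\varepsilon$ on $A$. So $A'$ is closed and convex, and $d_H(A,A')\le5\varepsilon$.

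Fix $a\in A'_R$ and $b\in B_R$. Some $\nu\in\Gamma$ satisfies $\nu(a)-\sigma_A(\nu)=d(a,A)$. Since $|\nu(w_k)|\le R$, we have $J(\nu,0,0)\le3R$. Hence $\varphi(a)\ge d(a,A)-2\varepsilon$, and

$$d(a,A)\le4\varepsilon. \tag{4.2}$$

• *The almost active functionals.* Let $\mathcal T$ be the set of triples with $H_a\ge\sup H_a-s$. It is nonempty, convex and bounded. It is compact for the weak\* topology in $\nu,\mu$ and the weak topology in $p$, because $H_a$ is upper semicontinuous.

If $p,p'$ occur in two triples of $\mathcal T$, evaluating $H_a$ at their midpoint gives $\theta\kappa c\gamma\|p-p'\|_2^2\le4s$. By the choice of $\beta$, $\|G(p)-G(p')\|_\infty\le\gamma$.

Fix one such $p'$ and put $q=G(p')$. The set
$$Z=\{\nu+h:\ (\nu,\mu,p)\in\mathcal T,\ |h|\le\rho c,\ \|\tau h-q\|_\infty\le2\gamma\}$$
is convex and weak\* compact. It contains $\nu+h_{G(p)}$ for every $(\nu,\mu,p)\in\mathcal T$.

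• *No element of $Z$ is almost normal to $B$.* Let $E=\operatorname{co}(\mathbb B\cup\{\pm w_k:k\ge1\})$ and $F=E\cap(B-b)$. We claim that

$$\sigma_F(g)\ge\beta c\qquad\text{for all }g\in Z. \tag{4.3}$$

Suppose this fails for $g=\nu+h$, with $(\nu,\mu,p)\in\mathcal T$. Since $0\in(\operatorname{int}E)\cap(B-b)$, the function $\sigma_F$ is the infimal convolution of $\sigma_E$ and $\sigma_{B-b}$. So there is $\mu'$ with
$$\sigma_B(\mu')-\mu'(b)\le\beta c,\qquad\sigma_E(g-\mu')\le\beta c.$$
It follows that $|\mu'-\nu|\le2\beta c$, that $|\mu'|\le2$, and that

$$\|\tau(\mu'-\nu)-q\|_\infty\le\beta+2\gamma\le3\gamma. \tag{4.4}$$

Comparing $(\nu,\mu,p)$ with $(\nu,\mu',q)$ gives
$$J(\nu,\mu,p)\le J(\nu,\mu',q)+\beta c\le\nu(b)+(4R+5)\beta c+3\gamma\kappa c\le\nu(b)+4\gamma\kappa c.$$
Since $|b|\le R$, we also have
$$J(\nu,\mu,p)\ge\nu(b)+\big(\sigma_B(\mu)-\mu(b)\big)+|\mu-\nu|+\kappa c\|\tau(\mu-\nu)-p\|_\infty.$$

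The last three terms are nonnegative, so each is at most $4\gamma\kappa c$. Thus $\|\tau(\mu-\nu)-p\|_\infty\le4\gamma$, and (2.3) gives $\|\tau(\mu-\mu')\|_\infty\le\gamma$. With (4.4), this yields $\|p-q\|_\infty\le8\gamma$. Hence $\|p-G(p)\|_\infty\le9\gamma$, contradicting (2.1).

• *The pair $(A',B)$ is $R$-open.* By (4.3) and the minimax theorem [11], applied to the compact convex set $Z$ and the convex set $F$, there is $x\in F$ with $g(x)\ge\beta c/2$ for all $g\in Z$. Put $t=s/(8R)$, and evaluate the affine functions in (4.1) at $a-tx$.

Those indexed by $\mathcal T$ are at most $\varphi(a)-t\beta c/2$. For the others, we use $|(\nu+h_{G(p)})(x)|\le2R$, $|h_{G(p)}(a)|\le s/8$ and $\varphi(a)\ge\sup H_a-s/8$. Their values are at most
$$\sup H_a-s+s/8+2Rt\le\varphi(a)-s/2.$$
Therefore $\varphi(a-tx)\le2\varepsilon-t\beta c/2$.

Since $a-tx=(1-t)a+t(-x)+ta$ and $-x\in A+\mathbb B$, (4.2) gives
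$$d(a-tx,A)\le4\varepsilon+t+tR\le9\varepsilon/2.$$
With $\eta=t\beta c/4$, which does not depend on $a$ or $b$, we get $a-tx+\eta\mathbb B\subseteq A'$. As $b+tx\in B$, it follows that $a+b+\eta\mathbb B\subseteq A'+B$. □

*Proof of Proposition 2.2:* Let $g$ be the gauge of $\widehat C$ and $|\cdot|_S$ the gauge of $S$, so that $g\le|\cdot|_S\le|\cdot|$.

• *Consequences of transversality.* Apply b) to a vector and to its opposite, and use regularity. After enlarging $R$, every $\delta\in(0,1)$ admits a subspace $M$ of finite codimension in $N$ with $S\cap M\subseteq\delta S+R\mathbb B$. Define a seminorm on $N$ by $q_\delta(n)=\inf_{m\in M}|n-m|_S$. Then

$$n\in S\cap N,\quad q_\delta(n)<\delta\quad\Longrightarrow\quad n\in3\delta S+2R\mathbb B. \tag{4.5}$$

The set $S\cap N$ is totally bounded for $q_\delta$, because $N/M$ is finite dimensional. Take a finite $\delta$-net in it, and apply (4.5) to half the difference between a point and a nearby point of the net. This shows that

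$$\text{for every }\delta_0>0\text{ there is }R_0\text{ with }S\cap N\subseteq\delta_0S+R_0\mathbb B. \tag{4.6}$$

Finally, a) gives $|n|_S\le Rg(n)$ on $N$.

• *An a priori estimate.* Translate $A_0$, $A$ and $A'$ so that $v=0$, and normalize $|f|=1$. On $A_0$, the function $g$ is bounded and $f$ is bounded above by a negative number. We can therefore choose $\Lambda\ge1$ such that $g+\Lambda f\le0$ on $A$ and $\widehat C\subseteq A+\Lambda\mathbb B$. In particular,

$$g+\Lambda f\le2\Lambda\,d(\cdot,A)\quad\text{on }X. \tag{4.7}$$

Put $\varphi=d(\cdot,A')$ and $\psi=d(\cdot,A'+N)$. Choose $x_0$ with $|x_0|\le4\eta$ and $f(x_0)=3\eta$, and consider $y=x_0+e$ with $|e|_S\le\eta/\Lambda$. Then $\pm e\in A+\eta\mathbb B$, so
$$f(y)\ge2\eta,\qquad\eta\le\psi(y)\le\varphi(y)\le6\eta.$$
If $n\in N$ and $\varphi(y+n)\le7\eta$, then (4.7) gives $g(y+n)\le16\Lambda\eta$. As $g(-y)\le5\eta$, we obtain

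$$|n|_S\le t:=21R\Lambda\eta. \tag{4.8}$$

Take $R_0$ from (4.6) for $\delta_0=1/(21R\Lambda^2)$. It does not depend on $\eta$ or $A'$.

• *The fixed point.* Fix a small $\delta>0$. Choose $k_1,\dots,k_m\in t(S\cap N)$ such that each $n\in t(S\cap N)$ satisfies $q_\delta(n-k_i)<t\delta$ for some $i$. By (4.6), there are $r_i$ with $|r_i|\le tR_0$ and $|r_i-k_i|_S\le\eta/\Lambda$. For $\lambda$ in the standard simplex $\Delta\subset\mathbb R^m$, put
$$k(\lambda)=\sum\lambda_ik_i,\qquad r(\lambda)=\sum\lambda_ir_i,\qquad y(\lambda)=x_0+r(\lambda)-k(\lambda).$$

Since $\varphi$ is convex and $\varphi,\psi$ are continuous, a partition of unity gives a continuous map $n:\Delta\to N$ with
$$\varphi(y(\lambda)+n(\lambda))<\psi(y(\lambda))+\delta\eta.$$
By (4.8), $n(\lambda)\in t(S\cap N)$. So the numbers
$$\chi_i(\lambda)=\max\{0,\ t\delta-q_\delta(n(\lambda)-k_i)\}$$
have a positive sum. Brouwer's theorem gives a fixed point of $\lambda\mapsto\chi(\lambda)/\sum_i\chi_i(\lambda)$.

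At this point $q_\delta(n-k)<t\delta$ and $|n-k|_S\le2t$. By (4.5),
$$n-k=r'+\zeta u,\qquad|r'|\le4Rt,\quad u\in S,\quad\zeta=6t\delta.$$
Put $x=x_0+r+r'$. Then $y+n=x+\zeta u$, and $|x|\le K_0\eta$ with $K_0$ independent of $\eta$, $A'$ and $\delta$.

• *Conclusion.* We have $\psi(x\pm u)\le\varphi(x\pm u)\le\Omega:=K_0+\Lambda+1$. For $\zeta\le1$, convexity gives
$$\varphi(x)\le\varphi(x+\zeta u)+\zeta\Omega,\qquad\psi(y)=\psi(x+\zeta u)\le\psi(x)+\zeta\Omega.$$
So, for small $\delta$, we have $\psi(x)>0$ and $\varphi(x)\le\psi(x)+2\zeta\Omega+\delta\eta$.

Choose a unit functional $\nu\in N^\perp$ with $\nu(x)-\sigma_{A'}(\nu)=\psi(x)$, and $a\in A'$ with $|x-a|\le\varphi(x)+\delta\eta$. Then $|a|\le(2K_0+2)\eta$ and
$$\sigma_{A'}(\nu)-\nu(a)=\nu(x-a)-\psi(x)\le2\zeta\Omega+2\delta\eta.$$
The right side is less than $\xi$ when $\delta$ is small enough. □

## 5. Application: best approximation pairs

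For $C'\in\mathcal H(C)$ and a linear manifold $y+N$ at positive distance from $C'$, consider the problem

$$\text{minimize }|x-z|\quad\text{over }x\in C',\ z\in y+N. \tag{$P_y$}$$

**The following statement includes all such manifolds at once.**

**Theorem 5.1.** *Let $X$ be reflexive, $N$ a closed subspace, and $C$ a regular closed convex set such that $C-N$ is not dense. The following statements are equivalent:*

i) *$C$ is not essentially transversal to $N$;*

ii) *for generic $C'\in\mathcal H(C)$, none of the problems $(P_y)$ has a solution.*

*The implication i) $\Rightarrow$ ii) needs neither reflexivity nor regularity.*

*Proof of Theorem 5.1:* A solution of $(P_y)$ gives a point of $C'+N$ nearest to $y$, which is a boundary point.

Conversely, suppose that $C'$ has interior points and that $v\in C'+N$ is a boundary point. Let $\nu$ be a unit functional supporting $C'+N$ at $v$. By reflexivity, there is $u$ with $|u|=\nu(u)=1$, and then $(P_{v+u})$ has a solution.

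The result now follows from Theorem 2.1 and Baire's theorem. □

• *Compact constraints.* Let $C=\{x:\|Tx\|\le1\}$, where $T$ is compact and $T(N)$ is infinite dimensional. An inclusion $C\cap M\subseteq\frac14C+R\mathbb B$ would cover the unit ball of $T(M)$ by finitely many balls of radius $1/3$. By Riesz's lemma, this is impossible when $M$ has finite codimension in $N$. So b) fails, and generically none of the problems $(P_y)$ is solvable.

• *The role of multiplicity.* Let $H_n$ be nonzero separable Hilbert spaces, and let $X$ be the Hilbert sum of the spaces $H_n\oplus H_n$, with coordinates $(s_n,u_n)$. Put
$$C=\Big\{\sum_n\big(n^{-4}|s_n|^2+|u_n|^2\big)\le1\Big\},\qquad N=\{u_n=s_n/n\ \text{ for all }n\}.$$
The ellipsoid $C$ contains $\mathbb B$ and contains no line. The set $C\cap N$ is unbounded, so (1.1) fails. Since $u_1-s_1$ is bounded on $C-N$, this difference is not dense.

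Suppose first that every $H_n$ is finite dimensional. Let $M$ consist of the elements of $N$ whose first $m$ blocks vanish. The decomposition $(s,u)=(s,0)+(0,u)$ gives $C\cap M\subseteq m^{-1}C+\mathbb B$. So $C$ is essentially transversal to $N$, and *a generic $C'-N$ contains a dense subset of its boundary.*

Suppose now that every $H_n$ is infinite dimensional. Given $R$, choose $n>2R+2$. Every subspace of finite codimension in $N$ contains a vector $(ne/2,e/2)$ of the $n$-th block with $|e|=1$. This vector lies in $C$ but not in $n^{-2}C+R\mathbb B$. So b) fails, and *a generic $C'-N$ contains none of its boundary points.*

The lengths of the axes of $C$ and their angles with $N$ are the same in the two cases.
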